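\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Sharp Decay Laws of Partial Primal-Dual Gradient Dynamics\\
for Voltage Control with Hard Limits and Random Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the speed of the partial primal-dual gradient dynamics (P-PDGD) for voltage control depends on the number $n$ of buses. The network model is linear and the voltage cost is quadratic. Every bus has hard limits and a strongly convex, piecewise smooth cost that may have kinks. On a line feeder the known exponential rate is of order $n^{-4}$, and some loads attain it. We assume instead that the mean load is feasible with a uniform margin and is perturbed by independent Gaussian noise of fixed variance. On regular networks with volume exponent $D$ and diffusion exponent $w$ satisfying $(w-1)(D-2)<2$, the exponential rate is then $\Theta((\log n)^{-2w/D})$ with high probability. The mean-square error per bus, for the worst initial state in a natural bounded set, is $\exp(-\Theta(t^{D/(D+2w)}))$ for large $t$ up to order $n^{1+2w/D}$, with constants independent of $n$. The exponent is $1/5$ on line feeders and $1/3$ on planar grids. Upper bounds of the same form, with weaker exponents, hold on every network of at most quadratic growth.
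\end{abstract}

\section{Introduction}

The primal-dual gradient dynamics (PDGD) go back to \cite{Kose,AHU}. In the partial version (P-PDGD) of \cite{LZC}, one block of primal variables is minimized exactly, while the other block and the multipliers follow gradients. Such dynamics describe frequency control \cite{ZTLL,LZC} and distributed voltage control \cite{LSZ,QLvolt}. Each bus runs its own equations, and the limits of its device must hold at all times.

For a fixed problem, the stability theory is well developed. Asymptotic behavior under projection is treated in \cite{FP,CMC,HL}. Exponential stability is proved for augmented dynamics in \cite{QL,TQL}, for multi-block problems without strong convexity or rank conditions in \cite{OPJ}, and for projected flows of strongly convex-concave functions in \cite{YLM}. Our starting point is the work of Wang, Wei, Zhao, Zheng, Zhang and Liu \cite{Wang}, who study P-PDGD with nonsmooth costs and hard set constraints. In their voltage control example the guaranteed rate is governed by the square of the smallest eigenvalue of the network Laplacian. They observe that the simulated trajectories converge much faster.

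The dependence on network size decides whether such a guarantee is useful. On a line feeder with $n$ buses the rate in \cite{Wang} is of order $n^{-4}$, and this is the true rate when all devices are saturated. Related locality results for network optimization concern smooth flow problems on expanders \cite{RT}, or assume a uniform linear independence constraint qualification \cite{SAZ}. That qualification degenerates on a large region of saturated buses. The question is therefore how fast the controller is when saturation occurs as it does under ordinary, irregular loads.

This work answers that question for independent Gaussian perturbations of a mean load that is feasible with a margin, in the spirit of smoothed analysis \cite{ST}. Roughly, a network is \emph{regular} if a region of radius $\ell$ has about $\ell^D$ buses and diffusion time about $\ell^w$. Let $\gamma^*$ be the exact local exponential rate. Let $\bar e_j(t)$ be the largest error at bus $j$ over a bounded set of initial states that includes the cold start $\lambda(0)=0$. Under Assumptions \ref{A1}--\ref{A3}, which for regular networks require $(w-1)(D-2)<2$, Theorems \ref{upper} and \ref{lower} give
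\begin{equation}\label{main}
\gamma^*=\Theta\big((\log n)^{-2w/D}\big),\qquad
\frac1n\sum_j\E\,\bar e_j(t)^2=\exp\big(-\Theta(t^{D/(D+2w)})\big).
\end{equation}
The first law holds with probability tending to one. The second holds for $C\le t\le c\,n^{1+2w/D}$, with constants independent of $n$. We also obtain a global bound at all buses simultaneously, and weaker upper bounds for irregular networks. Thus the unmodified controller settles in polylogarithmic time, although it has no exponential rate that is independent of the network size. We know of no earlier matching bounds of this kind for primal-dual dynamics with hard limits.

The exponents come from rare regions. A saturated region of radius $\ell$ has probability about $e^{-\ell^D}$ and relaxes in time $\ell^{2w}$. This is the mechanism of Lifshitz tails and of diffusion among random traps \cite{Lif,DV}. Those results do not apply here. Our traps are determined by the optimal solution, which depends on all loads; the dynamics are nonlinear; and the governing operator has order four, so it has no maximum principle. The optimal multiplier is the ground state of a membrane in a random field, as discussed in \cite{DHP}, with an added pinning potential.

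The main tool is Lemma \ref{cacc}, which reduces the fourth-order optimality system on any graph to a scalar second-order energy inequality. We iterate it in the manner of De Giorgi and of the energy methods for compact support \cite{Bernis}. We also borrow the Jacobian formula for the law of a random-field solution \cite{PS}, the finite-energy argument of percolation theory, the density estimate of \cite{Weg}, and a cutoff condition modeled on \cite{AB}.

\textit{Notations}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_S$ is its restriction to the indices in $S$, and $\one_S$ is the indicator of $S$. Products and powers of vectors are taken entrywise. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $M,\beta,\delta,\sigma,d,D,w$ in the assumptions.

\section{Preliminaries}

\subsection{Networks}
The buses $V=\{1,\dots,n\}$ form a connected graph with graph distance $\dist$ and closed balls $B(j,r)$. A substation $0\notin V$ is joined to at least one bus. All degrees, including that of the substation, are at most $M$, and all lines have weights $b_{ik}\in[1/M,M]$. Sums $\sum_{ik}$ run over the lines between buses. On such a line we write $\nabla v=v_i-v_k$ and $\overline v=(v_i+v_k)/2$, so that $\nabla(uv)=\overline u\,\nabla v+\overline v\,\nabla u$. The grounded Laplacian $L$ and the energy of $v$ in $S\subset V$ are given by
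\[
\ip{v}{Lv}=\sum_{ik}b_{ik}(\nabla v)^2+\sum_i b_{i0}v_i^2,\qquad
\cE_S(v)=\sum_{ik:\ i,k\in S}b_{ik}(\nabla v)^2,
\]
where $b_{i0}=0$ if bus $i$ is not joined to the substation. Summing along paths to the substation gives $L\succeq cn^{-2}I$.

For $R\ge1$ put $\omega_i=e^{-\dist(i,j)/R}$ and $\|v\|_{j,R}=\|\omega v\|$. Since $|\nabla\omega^2|\le CR^{-1}\omega_i\omega_k$, Young's inequality gives
\begin{align}
\ip{\omega^2v}{L^2v}&\ge\tfrac12\|Lv\|_{j,R}^2-CR^{-2}\|v\|_{j,R}^2,\label{w1}\\
\sum_{ik}b_{ik}\overline{\omega^2}(\nabla v)^2&\le C\|v\|_{j,R}\|Lv\|_{j,R}+CR^{-2}\|v\|_{j,R}^2.\label{w2}
\end{align}

\subsection{Gaussian vectors}
Let $\xi\sim N(0,\sigma^2I)$. If $\mathcal A$ is closed and $\Prob(\xi\in\mathcal A)\ge1/2$, the Gaussian isoperimetric inequality \cite{Borell} gives
\begin{equation}\label{iso}
\Prob\big(\xi=\xi'+\zeta'\text{ for some }\xi'\in\mathcal A\text{ and }\|\zeta'\|^2\le s\big)\ge1-e^{-s/(2\sigma^2)}.
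\end{equation}
For a fixed vector $a$, the density of the law of $\xi+a$ with respect to the law of $\xi$ has mean $1$ and second moment $e^{\|a\|^2/\sigma^2}$.

\section{Problem Formulation and Algorithm}

\subsection{Optimization problem}
Let $x$ be the voltage drops, $y$ the reactive injections and $p$ the loads. The problem is
\begin{equation}\label{P}
\min_{x\in\mathbb R^n,\ y\in\Omega}\ \tfrac12\|x\|^2+\sum_jh_j(y_j)\qquad\text{s.t.}\quad Lx+y=p,
\end{equation}
where $\Omega=\prod_j\Omega_j$ and $\Omega_j=[y_j^-,y_j^+]$. This is the voltage control problem of \cite{Wang}, with the weight of the voltage term absorbed by rescaling $x$ and $L$.

\begin{assumption}\label{A1}
There are exponents $1\le d\le D$ and $w\ge2$ with $wD<d+2w$ such that the following hold.
\begin{enumerate}
\item[(a)] $|B(j,r)|\le Mr^D$ for all $j$ and all $r\ge1$.
\item[(b)] For each $\ell\in[1,n^{1/d}]$ there is a partition of $V$ into \emph{$\ell$-cells} $Q$ with $|Q|\ge\ell^d$, $\diam Q\le M\ell$ and $\|v-v_Q\|_Q^2\le M\ell^w\cE_Q(v)$ for all $v$. Here $v_Q$ is the mean of $v$ on $Q$.
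\item[(c)] For each $j$ and $R\ge1$ there is $\chi:V\to[0,1]$, equal to $1$ on $B(j,R)$ and to $0$ outside $B(j,2R)$, such that for all $v$ and all $\epsilon\in(0,1]$,
\[
\sum_{ik}b_{ik}(\nabla\chi)^2(v_i^2+v_k^2)\le\epsilon\,\cE_{B(j,3R)}(v)+M\epsilon^{-D}R^{-w}\|v\|^2_{B(j,3R)}.
\]
\end{enumerate}
\end{assumption}

The network is called \emph{regular} if $d=D$. We put $\nu=d^2/D$. The inequality $wD<d+2w$ implies $\nu\le d<4\le2w$. Part (b) with $\ell=n^{1/d}$ gives $\diam V\le Mn^{1/d}$. Section \ref{ex} verifies Assumption \ref{A1} for grids, for radial networks of uniform growth, and for all networks of at most quadratic growth.

\begin{assumption}\label{A2}
Each $\Omega_j$ lies in $[-M,M]$, and $h_j$ is continuous and $\beta$-strongly convex on $\Omega_j$. The interval $\Omega_j$ splits into at most $M$ pieces. On each piece $h_j$ is $C^3$ and its first three derivatives are bounded by $M$.
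\end{assumption}

\begin{assumption}\label{A3}
The load is $p=y^\circ+Lx^\circ+\xi$, where $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$. The vectors $x^\circ,y^\circ$ are deterministic, with $|x^\circ_j|\le M$ and $y^\circ_j\in[y_j^-+\delta,y_j^+-\delta]$ for some $\delta>0$.
\end{assumption}

\begin{remark}
Assumption \ref{A3} is Slater's condition for the mean load, with constants independent of $n$. The noise may be small or large compared with the capacities. Line weights, limits and costs may all differ from bus to bus. Assumptions \ref{A1}--\ref{A3} are in force from now on.
\end{remark}

\subsection{Algorithm}
Let $H_j$ equal $h_j$ on $\Omega_j$ and $+\infty$ elsewhere. Writing the projection onto the tangent cone in its normal cone form, the algorithm of \cite{Wang} for \eqref{P} is

\medskip\noindent\textbf{P-PDGD:}
\begin{equation}\label{dyn}
x=L\lambda,\qquad \dot y_j\in\lambda_j-\partial H_j(y_j),\qquad\dot\lambda=p-Lx-y.
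\end{equation}
This is a maximal monotone evolution in $(y,\lambda)$. For $y(0)\in\Omega$ it has a unique Lipschitz solution, and $y(t)$ stays in $\Omega$ \cite[Theorem 3.1]{Brezis}.

Put $\psi_j=(\partial H_j)^{-1}$. This function is nondecreasing and $1/\beta$-Lipschitz. It has at most $2M$ \emph{breakpoints}, all in $[-M,M]$. Between breakpoints it is either constant or the inverse of $h_j'$ on one piece, and in the second case $\psi_j'\ge1/M$. The map $\lambda\mapsto L^2\lambda+\psi(\lambda)$ is Lipschitz and strongly monotone. Hence \eqref{dyn} has a unique equilibrium, given by the optimality conditions of \eqref{P}:
\begin{equation}\label{kkt}
L^2\lambda^*+\psi(\lambda^*)=p,\qquad x^*=L\lambda^*,\qquad y^*=\psi(\lambda^*).
\end{equation}
The longest piece of $\Omega_j$ has length at least $2\delta/M$. So there are $t_j\in[-M,M]$ and a constant $c_0>0$ with $\psi_j'\ge1/M$ on $(t_j-2c_0,t_j+2c_0)$. Bus $j$ is called \emph{responsive} if $|\lambda_j^*-t_j|\le c_0$.

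The error is $e=(\eta,u)=(y-y^*,\lambda-\lambda^*)$, and $e_j=(\eta_j,u_j)$. The voltage error at a bus is bounded by $C$ times the largest error at that bus and its neighbors. Define
\[
\mathcal Z=\{(y,\lambda):\ y\in\Omega,\ |\lambda_i-\lambda_i^*|\le1+|\lambda_i^*|\text{ for all }i\},\qquad
\bar e_j(t)=\sup_{(y(0),\lambda(0))\in\mathcal Z}|e_j(t)|.
\]
The set $\mathcal Z$ contains every state with $y\in\Omega$ and $\lambda=0$. Let $\gamma^*$ be the supremum of all $\gamma$ for which some $K$ satisfies $\|e(t)\|\le Ke^{-\gamma t}\|e(0)\|$ for all $t\ge0$ and all sufficiently small $e(0)$.

\begin{lemma}\label{loc}
Let $e$ be the error of a solution of \eqref{dyn}. Let $\tilde e$ be the error of a solution with a forcing $\phi$ added to the right-hand sides of the $(y,\lambda)$ equations. For $t\ge1$ and $s\le t$,
\[
|e_j(s)-\tilde e_j(s)|\le C\|e(0)-\tilde e(0)\|_{j,\sqrt t}+C\int_0^t\|\phi\|_{j,\sqrt t}.
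\]
\end{lemma}
\begin{proof}
Put $m=\|e-\tilde e\|_{j,\sqrt t}$. The coupling terms between $y_i$ and $\lambda_i$ cancel, and $\partial H_i$ is monotone. So \eqref{w1} gives $\frac12(m^2)'\le Ct^{-1}m^2+m\|\phi\|_{j,\sqrt t}$. Apply Gronwall's inequality.
\end{proof}

\section{Optimality and Convergence}
We first show that the optimal solution has responsive buses in nearly every cell. We then prove the decay bounds, and finally show that they are sharp on regular networks.

\subsection{Optimality}
A \emph{splitting} of the load is a decomposition $p=y^\flat+Lg+\zeta$ with $y^\flat_i\in[y_i^-+\delta/2,y_i^+-\delta/2]$ for all $i$. Given a splitting, put $z=x^*-g$ and $q=y^*-y^\flat$. Since $y_i^*$ is at a limit whenever $|\lambda_i^*|>M$,
\begin{equation}\label{sys}
L\lambda^*=z+g,\qquad Lz+q=\zeta,\qquad|q_i|\le C,\qquad q_i\lambda^*_i\ge\tfrac\delta2|\lambda^*_i|-C.
\end{equation}
The next lemma replaces the maximum principle. It does not use Assumption \ref{A1}.

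\begin{lemma}\label{cacc}
Put $\Phi=z^2+|\lambda^*|$ and $U=\Phi^{3/4}$. For every $\chi:V\to[0,1]$,
\[
\sum_i\chi_i^2\Phi_i+\sum_{ik}b_{ik}\overline{\chi^2}(\nabla U)^2
\le C\sum_{ik}b_{ik}(\nabla\chi)^2(U_i^2+U_k^2)+C\sum_i\chi_i^2\big(1+g_i^2+|\zeta_i|\Phi_i\big).
\]
\end{lemma}
\begin{proof}
Write $\lambda$ for $\lambda^*$. On a line put $P=\max(\Phi_i,\Phi_k)$ and $\Gamma=P^{1/2}(\nabla z)^2+P^{-1/2}(\nabla\lambda)^2$, with $\Gamma=0$ if $P=0$. Let $S=\sum\chi^2\Phi$, let $Z$ be the last sum in the statement, and put
\[
X=\sum_{ik}b_{ik}\overline{\chi^2}\,\Gamma,\qquad Y=\sum_{ik}b_{ik}(\nabla\chi)^2P^{3/2}.
\]
Since $|\nabla\chi^2|\le2(\overline{\chi^2})^{1/2}|\nabla\chi|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cross}
\sum_{ik}b_{ik}|\nabla\chi^2|\big(P|\nabla z|+P^{1/2}|\nabla\lambda|\big)\le C\sqrt{XY}.
\end{equation}
By \eqref{sys} and the product rule,
\[
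\sum_i\chi_i^2(z^2+zg+q\lambda-\zeta\lambda)_i=\ip{\chi^2z}{L\lambda}-\ip{\chi^2\lambda}{Lz}
=\sum_{ik}b_{ik}\nabla\chi^2\,(\overline z\,\nabla\lambda-\overline\lambda\,\nabla z).
\]
The left side is at least $cS-CZ$. Hence
\begin{equation}\label{first}
S\le C\sqrt{XY}+CZ.
\end{equation}

To bound $X$, consider the convex function $F(z,\lambda)=\Phi^{3/2}+|\lambda|^{3/2}$ on $\mathbb R^2$. It has the subgradient
\[
G^1=3\Phi^{1/2}z,\qquad G^2=\tfrac32\big(\Phi^{1/2}+|\lambda|^{1/2}\big)\operatorname{sgn}\lambda,
\]
with $|G^1|\le3\Phi$ and $|G^2|\le3\Phi^{1/2}$. Parametrize the segment between $(z_i,\lambda_i)$ and $(z_k,\lambda_k)$ by $[0,1]$. The distributional second derivative of $F$ along it is at least $3\Phi^{1/2}(\nabla z)^2+\frac34P^{-1/2}(\nabla\lambda)^2$, because $|\lambda|\le P$ there. The mean of $\Phi^{1/2}$ on the segment is at least $cP^{1/2}$, because $z$ and $\lambda$ are affine. Therefore
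\[
\nabla G^1\,\nabla z+\nabla G^2\,\nabla\lambda\ge c\Gamma.
\]
Now expand $\ip{\chi^2G^1}{Lz}+\ip{\chi^2G^2}{L\lambda}$ by the product rule. The substation terms are nonnegative, so by \eqref{cross} this quantity is at least $cX-C\sqrt{XY}$. By \eqref{sys} it is at most $C(S+Z)$. Together with \eqref{first}, this gives $X+S\le C(Y+Z)$.

Finally, $|\nabla U|\le P^{-1/4}|\nabla\Phi|\le2P^{1/4}|\nabla z|+P^{-1/4}|\nabla\lambda|$, so $(\nabla U)^2\le C\Gamma$. Also $P^{3/2}\le U_i^2+U_k^2$.
\end{proof}

For a vector $\Phi\ge0$ define $I_j(\Phi,R)=\sum_{i\in B(j,R)}\Phi_i+\cE_{B(j,R)}(\Phi^{3/4})$.

\begin{lemma}\label{interp}
Let $\Phi\ge0$, $U=\Phi^{3/4}$, $I=I_j(\Phi,4R)$ and $1\le\ell\le\min(R/M,n^{1/d})$. Then
\[
\|U\|^2_{B(j,3R)}\le C\big(\ell^wI+\ell^{-d/2}I^{3/2}\big),\qquad
\|\Phi\|_{B(j,3R)}\le C\ell^{-d/2}\big(I+\ell^{d+2w}\big).
\]
\end{lemma}
\begin{proof}
Let $1\le\rho\le\ell$. The $\rho$-cells that meet $B(j,3R)$ lie in $B(j,4R)$. On them $U_Q\le(\Phi_Q)^{3/4}\le(I\rho^{-d})^{3/4}$ by Jensen's inequality, and $\sum_Q\|U-U_Q\|_Q^2\le M\rho^wI$. For $\rho=\ell$ we have $\sum_Q|Q|(\Phi_Q)^{3/2}\le\ell^{-d/2}I^{3/2}$, which proves the first bound.

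By Chebyshev's inequality, at most $C\rho^wI(I\rho^{-d})^{-3/2}$ buses of $B(j,3R)$ have $\Phi_i>3I\rho^{-d}$. No such bus has $\Phi_i>I$. Summing over the levels $\rho=2^{-k}\ell\ge1$ and using $d<2w$,
\[
\|\Phi\|^2_{B(j,3R)}\le3I^2\ell^{-d}+CI^{3/2}\sum_\rho\rho^{w-d/2}\le C\ell^{-d}\big(I^2+I^{3/2}\ell^{(d+2w)/2}\big).
\]
Young's inequality gives the second bound.
\end{proof}

Put $\Phi^*=(x^*)^2+|\lambda^*|$. The following deterministic lemma passes bounds from the whole network down to a small ball.

\begin{lemma}\label{descent}
There is a constant $\varepsilon_0\in(0,1/M)$ with the following property. Fix $j$ and put $R_k=4^kR_0$. Let $1\le\ell_k\le\ell_{k+1}\le4\ell_k$ and $\ell_k\le\varepsilon_0R_k$ for all $k\ge0$, and let $\ell_0\le n^{1/d}$. Suppose that for each $k$ some splitting satisfies
\begin{equation}\label{small}
\sum_{i\in B(j,4R_k)}(1+g_i^4)\le\varepsilon_0\ell_k^{d+2w},\qquad\|\zeta\|^2_{B(j,4R_k)}\le\varepsilon_0\ell_k^d.
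\end{equation}
Then $I_j(\Phi^*,R_k)\le\ell_k^{d+2w}$ and $\|\Phi^*\|_{B(j,3R_k)}\le C\ell_k^{d/2+2w}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\varepsilon_0$. Fix $k$, write $R=R_k$ and $\ell=\ell_k$, and let $\Phi$ be as in Lemma \ref{cacc} for the $k$th splitting. The derivative of $(s^2+|\lambda|)^{3/4}$ in $s$ is at most $\frac32(s^2+|\lambda|)^{1/4}$ in absolute value. Hence
\[
\big(\Phi^{3/4}-(\Phi^*)^{3/4}\big)^2+|\Phi-\Phi^*|\le C\big(1+g^4+\min(\Phi,\Phi^*)\big).
\]
So for $r\le4R$,
\begin{equation}\label{swap}
I_j(\Phi,r)\le CI_j(\Phi^*,r)+C\varepsilon_0\ell^{d+2w},
\end{equation}
and the same holds with $\Phi$ and $\Phi^*$ exchanged.

Let $k_*$ be the first index with $B(j,R_{k_*})=V$. Either $k_*=0$ or $R_{k_*}\le4Mn^{1/d}$, so $\ell_{k_*}\le n^{1/d}$ if $\varepsilon_0$ is small. For $k=k_*$, Lemma \ref{cacc} with $\chi\equiv1$ and Lemma \ref{interp} give
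\[
I_j(\Phi,R)\le C\varepsilon_0\ell^{d+2w}+C\|\zeta\|\|\Phi\|\le C\varepsilon_0^{1/2}\big(I_j(\Phi,R)+\ell^{d+2w}\big).
\]
For small $\varepsilon_0$, this and \eqref{swap} prove the first claim at $k_*$, and hence at all larger $k$.

Now let $k<k_*$ and suppose that the first claim holds at $k+1$. By \eqref{swap}, $I_j(\Phi,4R)\le C\ell^{d+2w}$. Lemma \ref{interp} then gives $\|U\|^2_{B(j,3R)}\le C\ell^{d+3w}$ and $\|\Phi\|_{B(j,3R)}\le C\ell^{d/2+2w}$. Apply Lemma \ref{cacc} with the cutoff of Assumption \ref{A1}(c). Since $\ell/R\le\varepsilon_0$,
\[
I_j(\Phi,R)\le C\big(\epsilon+\epsilon^{-D}\varepsilon_0^w+\varepsilon_0^{1/2}\big)\ell^{d+2w}.
\]
Choose $\epsilon$ small and then $\varepsilon_0$ small. With \eqref{swap}, the first claim follows at $k$. The second claim follows from Lemma \ref{interp} for $k\le k_*$, and from monotonicity for $k>k_*$.
\end{proof}

We now use the randomness of the load.

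\begin{lemma}\label{random}
The following hold for every bus $j$.
\begin{enumerate}
\item For each $K\ge1$ there is $\ell(K)$ such that, if $\ell(K)\le\ell\le n^{1/d}$ and $R=K\ell^w$, then with probability at least $1-e^{-c\ell^d}$,
\begin{equation}\label{tail}
\|x^*\|^2_{B(j,R)}\le\ell^{d+2w},\qquad\big\|1+|\lambda^*|\big\|_{j,R}\le C\ell^{d/2+2w}.
\end{equation}
The constants $c,C$ do not depend on $K$.
\item $\E|\lambda_j^*|^4\le C$.
\item There is a constant $c_1>0$ such that, for $C\le\ell\le n^{1/d}$, each $\ell$-cell $Q$ contains at least $c_1|Q|$ responsive buses with probability at least $1-e^{-c\ell^\nu}$.
\end{enumerate}
\end{lemma}
A cell with at least $c_1|Q|$ responsive buses is called \emph{good}.

\begin{proof}
We first construct splittings. For $T\ge1$ put $N_T=(I+TL)^{-1}$ and $v=N_T\one_{\{i\}}$. Then $\|v\|^2+T\ip v{Lv}=v_i$. Summing the increments of $v^2$ along a path from $i$ to the substation gives
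\[
v_i^2\le C\|v\|\ip v{Lv}^{1/2}\le CT^{-1/2}v_i.
\]
So $(N_T\xi)_i$ is a centered Gaussian variable of variance at most $CT^{-1/2}$.

For $R\ge3$ take $T=\log^3R$. Given any decomposition $\xi=\xi'+\zeta'$, let $a$ be $N_T\xi'$ clipped entrywise to $[-\delta/2,\delta/2]$, and put $r=N_T\xi'-a$. Since $\xi'=N_T\xi'+L(TN_T\xi')$, a splitting is given by
\[
y^\flat=y^\circ+a,\qquad g=x^\circ+TN_T\xi',\qquad\zeta=r+\zeta'.
\]
Fix $\kappa>0$ with $w(D+\kappa)<d+2w$. Call $\xi'$ \emph{typical at $(j,R)$} if
\[
\sum_{i\in B(j,4R)}(1+g_i^4)\le R^{D+\kappa},\qquad\|r\|^2_{B(j,4R)}\le1.
\]
For $\xi'=\xi$ we have $\E g_i^4\le CT^4$ and $\E r_i^2\le Ce^{-c\sqrt T}$. By Markov's inequality and a geometric sum, for large $R_0$,
\begin{equation}\label{typ}
\Prob\big(\xi\text{ is typical at }(j,4^kR_0)\text{ for all }k\ge0\big)\ge1-CR_0^{-\kappa/2}.
\end{equation}

For 1), take $R_0=R$ and $\ell_k=4^{k/w}\ell$, so that $R_k=K\ell_k^w$. By \eqref{typ} and \eqref{iso}, with probability at least $1-e^{-c\ell^d}$ we can write $\xi=\xi'+\zeta'$ with $\xi'$ typical at every $(j,R_k)$ and $\|\zeta'\|^2\le\varepsilon_0\ell^d/4$. For $\ell\ge\ell(K)$ the hypotheses of Lemma \ref{descent} then hold, by the choice of $\kappa$. That lemma gives the first bound in \eqref{tail}, as well as $\|\lambda^*\|_{B(j,3R_k)}\le C\ell_k^{d/2+2w}$. Summing against the weights, and using $R^D\le\ell^{d+2w}$ for the constant term, gives the second bound.

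For 2), use 1) with $K=1$ for all $\ell$ up to $n^{1/d}$. On the remaining event, of probability at most $Ce^{-cn}$, use $\|\lambda^*\|\le Cn^4\|p-y^*\|$ and the Cauchy--Schwarz inequality.

For 3), take $\ell_k=\varepsilon_0R_k$, with $R_0\ge4$ a large constant. Let $\mathcal A$ be the set of $\xi'$ that are typical at every $(j,R_k)$ for at least $\frac34|Q|$ buses $j\in Q$. By \eqref{typ} and Markov's inequality, $\Prob(\xi\in\mathcal A)\ge1/2$. Suppose that $\xi=\xi'+\zeta'$ with $\xi'\in\mathcal A$ and $\|\zeta'\|^2\le s$. Call $j$ \emph{disturbed} if $\|\zeta'\|^2_{B(j,4R_k)}>\varepsilon_0\ell_k^d/4$ for some $k$. By the Vitali covering lemma, some disjoint family of these balls, with radii $r_m$, covers all disturbed buses after tripling. Disjointness gives $\sum r_m^d\le Cs$. So the number of disturbed buses is at most $C\sum r_m^D\le Cs^{D/d}$, which is at most $|Q|/4$ for $s=c|Q|^{d/D}$.

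Lemma \ref{descent} applies at every typical bus that is not disturbed. Hence there is a constant $C_1$ such that, with probability at least $1-\exp(-c|Q|^{d/D})$, at least half of the buses $j\in Q$ satisfy
\begin{equation}\label{calm}
|\lambda_i^*|\le C_1\qquad\text{for all }i\in B(j,4)\setminus\{j\}.
\end{equation}

By \eqref{kkt} and a bi-Lipschitz change of variables, $\lambda^*$ has a density proportional to
\[
\exp\Big(-\frac{\|L^2\lambda+\psi(\lambda)-\E p\|^2}{2\sigma^2}\Big)\det\big(L^2+\diag\psi'(\lambda)\big).
\]
Fix all coordinates except $\lambda_j$, and suppose that they satisfy \eqref{calm}. The determinant is affine in $\psi_j'(\lambda_j)$ with nonnegative coefficients. So on $[t_j-c_0,t_j+c_0]$ it is at least $\beta/M$ times its supremum over $\lambda_j$. Only the Gaussian factors indexed by $B(j,2)$ depend on $\lambda_j$. Their product is at least $c$ on that interval, by \eqref{calm}. Its integral over $\lambda_j\in\mathbb R$ is at most $C$, since the $j$th entry of $L^2\lambda+\psi(\lambda)$ increases in $\lambda_j$ with slope at least $c$. Thus, on \eqref{calm}, bus $j$ is responsive with conditional probability at least $c$ given all other multipliers.

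Partition $Q$ into at most $C$ classes, with mutual distances greater than $4$ within each class. Given the multipliers outside a class, the buses of that class satisfying \eqref{calm} are determined. Revealing their multipliers one at a time shows that the number of responsive ones dominates a binomial variable with success probability $c$. If half of $Q$ satisfies \eqref{calm}, some class contains at least $c|Q|$ such buses. Chernoff's bound and a union bound over the classes finish the proof, since $|Q|^{d/D}\ge\ell^\nu$.
\end{proof}

\subsection{Convergence}
By \eqref{tail}, there is a constant $C_*$, independent of $K$, such that on that event $\|e(0)\|_{j,R}\le C_*\ell^{d/2+2w}$ for all initial states in $\mathcal Z$. For $G\subset V$, the \emph{dynamics clamped outside $G$} hold $e_i=0$ for $i\notin G$ and follow \eqref{dyn} on $G$. They too form a maximal monotone evolution.

\begin{lemma}\label{decay}
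There is a constant $K$ with the following property. Let $1\le\ell\le n^{1/d}$ and $R=K\ell^w$, and let $G$ be a union of good $\ell$-cells. If a solution clamped outside $G$ has $W:=\max_{j\in G}\|e(0)\|_{j,R}\le C_*\ell^{d/2+2w}$, then
\[
\max_{j\in G}\|e(t)\|_{j,R}\le2We^{-ct/\ell^{2w}}\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of responsive buses in $G$. Let $s(u)$ be $u$ clipped to $[-1,1]$, and put $\theta(u)=us(u)=\min(u^2,|u|)$. On $G$, for almost every $t$,
\[
\dot\eta=u-\pi,\qquad\dot u=-L^2u-\eta,\qquad\pi_i\in\partial H_i(y_i)-\lambda_i^*.
\]
Strong convexity gives $\eta_i\pi_i\ge\beta\eta_i^2$. For $i\in\mathcal R$ we also have $\eta_i\pi_i\ge c\,\theta(\pi_i)$, because $\eta_i=\psi_i(\lambda_i^*+\pi_i)-\psi_i(\lambda_i^*)$.

For $j\in G$ and $\epsilon\le1/2$ define the Lyapunov function
\[
V_j=\tfrac12\|e\|^2_{j,R}-\epsilon\sum_{i\in\mathcal R}\omega_i^2\eta_is(u_i),\qquad\tfrac14\|e\|_{j,R}^2\le V_j\le\tfrac34\|e\|_{j,R}^2.
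\]
Since $\pi s(u)\le\frac12\theta(u)+\theta(\pi)$,
\[
\frac{d}{dt}\big(-\eta_is(u_i)\big)\le-\tfrac12\theta(u_i)+\theta(\pi_i)+|\eta_i|\big(|(L^2u)_i|+|\eta_i|\big).
\]
Also $\|L^2u\|_{j,R}\le C\|Lu\|_{j,R}$. Taking $\epsilon$ to be a small constant and using \eqref{w1}, we get
\begin{equation}\label{diss}
\dot V_j\le-c\Delta_j+CR^{-2}\|u\|_{j,R}^2,\qquad
\Delta_j=\|\eta\|_{j,R}^2+\|Lu\|_{j,R}^2+\sum_{i\in\mathcal R}\omega_i^2\theta(u_i).
\end{equation}

Suppose that $\max_{j\in G}\|e\|_{j,R}\le2W$ at the current time. On each cell the weights vary by at most a constant factor, so $\|u\|_Q\le CW$ for every cell $Q\subset G$. Since $Q$ is good, the mean $m$ of $|u|$ on $Q\cap\mathcal R$ is at most $C\ell^{2w}$. The function $u^2/(1+|u|)$ is convex and at most $\theta(u)$. Jensen's inequality therefore gives $|Q|m^2\le C\ell^{2w}\sum_{Q\cap\mathcal R}\theta(u_i)$. By Assumption \ref{A1}(b),
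\[
\|u\|_Q^2\le C\|u-u_Q\|_Q^2+C|Q|m^2\le C\ell^w\cE_Q(u)+C\ell^{2w}\sum_{i\in Q\cap\mathcal R}\theta(u_i).
\]
Sum this over the cells of $G$ with the weights $\omega^2$, and apply \eqref{w2}. For large $K$ we obtain $\|e\|^2_{j,R}\le C\ell^{2w}\Delta_j$, with $C$ independent of $K$. Enlarging $K$, \eqref{diss} becomes $\dot V_j\le-c\ell^{-2w}V_j$. In particular $\|e\|_{j,R}\le\sqrt3\,W$ for every $j\in G$, so by continuity the supposition holds for all time.
\end{proof}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and put $\nu=d^2/D$.
\begin{enumerate}
\item For $n\ge C$, with probability at least $1-1/n$, we have $\gamma^*\ge c(\log n)^{-2w/\nu}$ and
\[
\max_j\bar e_j(t)\le(\log n)^C\exp\Big(-\frac{ct}{(\log n)^{2w/\nu}}\Big)\qquad\text{for all }t\ge0.
\]
\item For every bus $j$ and $0\le t\le n^{(\nu+2w)/d}$,
\[
\E\,\bar e_j(t)^2\le C\exp\big(-c\,t^{\nu/(\nu+2w)}\big).
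\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $K$ as in Lemma \ref{decay}. For 1), take $\ell=(C\log n)^{1/\nu}$. By Lemma \ref{random} and a union bound, with probability at least $1-1/n$ all $\ell$-cells are good and \eqref{tail} holds at all buses. Lemma \ref{decay} with $G=V$ gives the bound on $\bar e_j$. For small $e(0)$ it also gives $\|e(t)\|\le2\sqrt n\,\|e(0)\|e^{-ct/\ell^{2w}}$, which bounds $\gamma^*$.

For 2), Lemma \ref{loc} with $\tilde e=0$ and Lemma \ref{random}(2) give
\begin{equation}\label{crude}
\E\,\bar e_j(t)^4\le C(1+t)^D.
\end{equation}
So we may assume that $t$ is large. Put $\ell=t^{1/(\nu+2w)}$, and let $G$ be the union of the $\ell$-cells meeting $B(j,t)$. With probability at least $1-Ct^De^{-c\ell^\nu}$, all these cells are good and \eqref{tail} holds at all buses of $G$.

On this event, take an initial state in $\mathcal Z$, and let $\tilde e$ be the clamped solution starting from $\one_Ge(0)$. Lemma \ref{decay} gives $\max_i|\tilde e_i(s)|\le t^Ce^{-cs/\ell^{2w}}$. Moreover, $\tilde e$ solves \eqref{dyn} with a forcing that vanishes on $G$ and has entries at most $t^C$. Outside $B(j,t)$ the weights of $\|\cdot\|_{j,\sqrt t}$ have norm at most $t^Ce^{-\sqrt t}$. Lemma \ref{loc} now gives
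\[
\bar e_j(t)\le t^C\big(e^{-c\ell^\nu}+e^{-\sqrt t}\big)+C\big\|\one_{V\setminus G}(1+|\lambda^*|)\big\|_{j,\sqrt t}.
\]
The last term has second moment at most $t^Ce^{-2\sqrt t}$. Off the event, use \eqref{crude} and the Cauchy--Schwarz inequality. The claim follows, because $\ell^\nu=t^{\nu/(\nu+2w)}\le\sqrt t$.
\end{proof}

\begin{remark}[Settling time]
On a regular network $\nu=D$. With high probability, all buses are within $\varepsilon<1$ of the optimum after time $O\big((\log n)^{2w/D}\log(\varepsilon^{-1}\log n)\big)$. At a given bus, the mean-square error is at most $\varepsilon$ at a time $O\big(\log^{1+2w/D}(2/\varepsilon)\big)$ that does not depend on $n$, provided $\varepsilon\ge Ce^{-cn}$.
\end{remark}

\subsection{Sharpness}
In this subsection the network is regular. The map $\lambda\mapsto L^2\lambda+\psi(\lambda)$ is the $C$-Lipschitz gradient of a convex function, so it is cocoercive. Hence, with the other loads fixed, $\lambda_i^*$ increases in $p_i$ with slope at least $c$. It follows that
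\begin{equation}\label{weg}
\Prob(|\lambda_i^*-b|\le s)\le Cs\qquad\text{for all }b\in\mathbb R\text{ and }s>0.
\end{equation}
Almost surely, then, no $\lambda_i^*$ is a breakpoint, and $\Psi=\diag\psi'(\lambda^*)$ is defined. The next lemma shows that a local overload makes the multiplier large, and that a large multiplier is itself a slow mode.

\begin{lemma}\label{slow}
There are constants $C_2,C_3$ with the following property. For $C\le\ell\le cn^{1/D}$, the number $k$ of eigenvalues of $L^2+\Psi$ that are at most $C_2\ell^{-2w}$ satisfies
\[
\E k\ge ne^{-C_3\ell^D},\qquad\Prob(k=0)\le C\ell^{-2w}+\big(e^{C_3\ell^D}/n\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $R=\ell^w$. For at least $n/2$ buses $j$, the ball $B(j,2\ell)$ contains no neighbor of the substation. Among them choose $N\ge cnR^{-D}$ \emph{centers} at mutual distances greater than $5R$. Fix a center $j$ and put $B=B(j,\ell)$. By Assumption \ref{A1}(a,b), $c\ell^D\le|B|\le M\ell^D$.

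Let $v=(I+\ell^wL)^{-1}\one_B$. This resolvent has nonnegative entries and column sums at most one, so $\sum|v_i|\le|B|$. Also $\|Lv\|^2\le\ell^{-2w}|B|$. The cutoff $\chi$ of Assumption \ref{A1}(c) at radius $\ell$ has $\ip\chi{L\chi}\le C\ell^{D-w}$, as is seen by testing (c) with a constant vector. Therefore
\[
\ip{\one_B}v\ge\frac{\ip{\one_B}\chi^2}{\|\chi\|^2+\ell^w\ip\chi{L\chi}}\ge c\ell^D.
\]
Replace $p$ by $p+A\one_B$, where $A$ is a large constant, and let $u,\eta$ be the resulting changes in $\lambda^*,y^*$. Then $L^2u+\eta=A\one_B$, with $|\eta_i|\le2M$ and $\eta_iu_i\ge0$. Testing with $v$ gives $\ip{Lu}{Lv}\ge\ell^D$, so $\|Lu\|^2\ge c\ell^{D+2w}$. Testing with $u$ gives $A\ip{\one_B}u\ge\|Lu\|^2$. Thus, for every $p$,
\begin{equation}\label{push}
\ip{\one_B}u\ge2c_2\ell^{D+2w}
\end{equation}
with a constant $c_2>0$.

Let $\Prob_j$ be the law of the shifted load and $\rho_j$ its density with respect to $\Prob$. Then $\E\rho_j^2\le e^{C\ell^D}$. For a large constant $C'$, let $\mathcal S_j$ be the event
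\[
\ip{\one_B}{\lambda^*}\ge c_2\ell^{D+2w},\qquad\|x^*\|^2_{B(j,3R)}\le C'\ell^{D+2w},\qquad\|\lambda^*\|^2_{B(j,3R)}\le C'\ell^{D+4w}.
\]
Under $\Prob_j$, the first condition fails with probability at most $C\ell^{-2w}$, by \eqref{push}, Lemma \ref{random}(2) and Markov's inequality. For the other two, apply Lemma \ref{random}(1) with $K=1$ at the scale $A'\ell$, where $A'$ is a large constant. By the Cauchy--Schwarz inequality, they fail under $\Prob_j$ with probability at most $\exp(C\ell^D-c(A'\ell)^D)\le e^{-\ell^D}$. Hence
\[
\Prob_j(\mathcal S_j)\ge1-C\ell^{-2w},\qquad\Prob(\mathcal S_j)\ge\Prob_j(\mathcal S_j)^2/\E\rho_j^2\ge e^{-C\ell^D}.
\]

On $\mathcal S_j$, put $\varphi_i=\lambda_i^*\min\{1,(2-\dist(i,j)/R)_+\}$. Then
\[
\|\varphi\|^2\ge c\ell^{D+4w},\qquad
\|L\varphi\|^2\le C\|x^*\|^2_{B(j,3R)}+CR^{-2}\|\lambda^*\|^2_{B(j,3R)}\le C\ell^{D+2w}.
\]
Since $\Psi_{ii}=0$ when $|\lambda_i^*|>M$, we also have $\ip\varphi{\Psi\varphi}\le CR^D\le C\ell^{D+2w}$. So the Rayleigh quotient of $L^2+\Psi$ at $\varphi$ is at most $C_2\ell^{-2w}$. The vectors $\varphi$ of different centers have disjoint supports, and so do the vectors $L\varphi$. By the min-max principle, $k$ is at least the number of events $\mathcal S_j$ that occur. This proves the bound on $\E k$.

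The $\rho_j$ are independent and have mean one, so their average $\rho$ has variance at most $e^{C\ell^D}/N$. Finally,
\[
\Prob(k=0)\le\E[\rho\one_{\{k=0\}}]+\E|\rho-1|\le C\ell^{-2w}+\big(e^{C\ell^D}/N\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
Suppose that Assumptions \ref{A1}--\ref{A3} hold with $d=D$.
\begin{enumerate}
\item For $n\ge C$, we have $\gamma^*\le C(\log n)^{-2w/D}$ with probability at least $1-C(\log n)^{-2w/D}$.
\item For $C\le t\le c\,n^{1+2w/D}$,
\[
\frac1n\sum_j\E\,\bar e_j(t)^2\ge\exp\big(-C\,t^{D/(D+2w)}\big).
\]
\end{enumerate}
Together with Theorem \ref{upper}, this proves \eqref{main}.
\end{theorem}
\begin{proof}
Let $\mathcal F=\{i:\Psi_{ii}>0\}$. If $i\notin\mathcal F$, then $\lambda_i^*$ is interior to $\partial H_i(y_i^*)$, so the condition $\eta_i=0$ is invariant near the equilibrium. With these coordinates at zero, the dynamics are locally $C^2$. Their linearization $\dot e=Je$ is
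\[
\dot u=-L^2u-\eta,\qquad\dot\eta_i=u_i-h_i''(y_i^*)\eta_i\quad(i\in\mathcal F),
\]
and $\|e^{tJ}\|\le1$. For $0\le s<\beta$, the kernel of $J+sI$ has the same dimension as that of the symmetric matrix
\[
T(s)=L^2+\diag\Big(\frac{\one_{\mathcal F}(i)}{h_i''(y_i^*)-s}\Big)-sI.
\]
Let $\ell$ and $k$ be as in Lemma \ref{slow}, with $\ell$ so large that $\mu:=2C_2\ell^{-2w}\le\beta/2$. Then $T(0)\succ0$ and $T(\mu)\preceq2(L^2+\Psi)-\mu I$. So each of the $k$ lowest eigenvalues of $T(s)$ vanishes somewhere in $(0,\mu]$. Hence $J$ has at least $k$ eigenvalues in $[-\mu,0)$, counted with multiplicity.

For 1), take $\ell^D=(\log n)/(2C_3)$. Differentiating the inequality that defines $\gamma^*$ at $e(0)=0$ shows that $\gamma^*\le\mu$ whenever $k\ge1$. Lemma \ref{slow} bounds the probability that $k=0$.

For 2), take $\ell=t^{1/(D+2w)}$. Let $r_j^2\le2$ be the sum of the squared entries in the one or two rows of $e^{tJ}$ that belong to bus $j$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. So $\sum_jr_j^2\ge ke^{-2\mu t}$, and for a constant $C_4$,
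\begin{equation}\label{hs}
\frac1n\sum_j\E r_j^2\ge a:=e^{-C_4\ell^D}.
\end{equation}

It remains to pass to the nonlinear dynamics. Put $\varepsilon=a^2$. Let $\mathcal M_j$ be the event that, for every $i\in B(j,t)$, the distance from $\lambda_i^*$ to the breakpoints of $\psi_i$ exceeds $M\varepsilon$. By \eqref{weg}, $\Prob(\mathcal M_j^c)\le Ct^D\varepsilon$. Choose a unit vector $v$ with $|(e^{tJ}v)_j|\ge r_j/\sqrt2$, and put $\tilde e(s)=\varepsilon\one_{B(j,t)}e^{sJ}v$.

On $\mathcal M_j$, each $y_i^*+\tilde\eta_i$ with $i\in\mathcal F\cap B(j,t)$ stays in one smooth piece. For the other buses in $B(j,t)$ we have $\lambda_i^*+\tilde u_i\in\partial H_i(y_i^*)$. So $\tilde e$ solves \eqref{dyn} with a forcing made of two parts. One is a Taylor remainder of norm at most $C\varepsilon^2$. The other vanishes on $B(j,t-2)$ and has entries at most $C\varepsilon$. The initial state of $\tilde e$ lies in $\mathcal Z$, so Lemma \ref{loc} gives
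\[
\bar e_j(t)\ge\varepsilon\big(r_j/\sqrt2-Ct\varepsilon-t^Ce^{-\sqrt t}\big)\qquad\text{on }\mathcal M_j.
\]
Consequently,
\[
\E r_j^2\le C\varepsilon^{-2}\,\E\,\bar e_j(t)^2+t^C\big(\varepsilon+e^{-2\sqrt t}\big).
\]
Since $D/(D+2w)<1/2$, the last term is at most $a/2$ for large $t$. Averaging over $j$ and using \eqref{hs} gives $\frac1n\sum_j\E\,\bar e_j(t)^2\ge ca^5$.
\end{proof}

\section{Illustrative Examples}\label{ex}
In all examples the line weights are arbitrary within fixed positive bounds.

\emph{Line feeders and grids.} The grid $\{1,\dots,m\}^D$ with $D\in\{1,2,3\}$ is regular with $w=2$. The cells are boxes with sides between $\ell$ and $2\lceil\ell\rceil$. When $w=2$, the cutoff $\chi_i=\min\{1,(2-\dist(i,j)/R)_+\}$ satisfies Assumption \ref{A1}(c) on any graph of bounded degree.

\emph{Radial networks.} Consider a tree with $cr^D\le|B(j,r)|\le Cr^D$ for all $j$ and $1\le r\le\diam V$, where $1\le D\le2$. It is regular with $w=D+1$, the value familiar from random walks on trees \cite{BCK}.

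For (b), take the Voronoi cells of a maximal $C\ell$-separated set, with ties broken in a fixed order. They are connected, with diameter $O(\ell)$ and size between $\ell^D$ and $C\ell^D$. Summing along paths bounds their Poincar\'e constant by $C|Q|\diam Q\le C\ell^{D+1}$.

For (c), we may assume that $R$ is large and that $B(j,2R)\ne V$. Let $\mathcal T$ be the union of the paths from $j$ to the buses outside $B(j,2R)$. On $\mathcal T$, let $\chi$ decrease linearly from $1$ at depth $R$ to $0$ at depth $3R/2$. Extend $\chi$ as a constant along each branch leaving $\mathcal T$. At each depth up to $3R/2+1$, the subtree $\mathcal T$ has at most $C$ buses, because their descendants at depth $\lfloor2R\rfloor$ supply disjoint balls of radius $R/4$ in $B(j,3R)$. Hence $\cE_V(\chi)\le C/R$. Summing along paths gives
\[
v_i^2\le C\rho\,\cE_{B(i,\rho)}(v)+C\rho^{-D}\|v\|^2_{B(i,\rho)}\qquad(0<\rho\le R),
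\]
and the choice $\rho=c\epsilon R$ proves (c).

\emph{Irregular networks.} Every network with $|B(j,r)|\le Cr^2$ satisfies Assumption \ref{A1} with $d=1$, $D=2$ and $w=2$. The cells are obtained by cutting a spanning tree into subtrees with between $\ell$ and $C\ell$ buses. Here $\nu=1/2$, and only Theorem \ref{upper} applies.

The resulting laws are as follows, in the ranges stated in the theorems.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Network & Rate $\gamma^*$ & Mean-square error per bus\\
\hline
Line feeder & $\Theta((\log n)^{-4})$ & $\exp(-\Theta(t^{1/5}))$\\
Radial, uniform growth $r^D$, $D\le2$ & $\Theta((\log n)^{-2-2/D})$ & $\exp(-\Theta(t^{D/(3D+2)}))$\\
Planar grid & $\Theta((\log n)^{-2})$ & $\exp(-\Theta(t^{1/3}))$\\
Any network of growth $O(r^2)$ & $\ge c(\log n)^{-8}$ & $\le C\exp(-ct^{1/9})$\\
\hline
\end{tabular}
\end{center}

The noise cannot be dropped. Take a line feeder on which each $h_j$ has a kink $y_j^\circ$ at distance at least $\delta$ from the limits. Choose $\lambda_j^\circ$ in the interior of $\partial h_j(y_j^\circ)$, and put $p=y^\circ+L^2\lambda^\circ$. This load satisfies the deterministic part of Assumption \ref{A3}, with $x^\circ=L\lambda^\circ$. Its optimal solution has every device at its kink, so $J=-L^2$ and $\gamma^*\le Cn^{-4}$. The same bound holds for a load that strictly saturates every device. Adding noise of any fixed variance to the first load changes its rate to order $(\log n)^{-4}$.

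\section{Conclusion}
For linearized voltage control with hard limits and Gaussian perturbations of a uniformly feasible load, we have determined the order of the exponential rate of P-PDGD on regular networks, and the exponent of its size-independent mean-square decay. Both are set by rare regions without responsive devices. The smallest Laplacian eigenvalue, which governs the worst case, does not enter.

The results require a controllable device at every bus, independent Gaussian noise, and continuous time. The lower bound on the error concerns the worst initial state in $\mathcal Z$, and we have not proved it for the cold start alone. We do not claim that the exponents for irregular networks are optimal. It remains open whether the line feeder is the slowest network of quadratic growth, and whether the same laws hold for the nonlinear power flow equations.

\begin{thebibliography}{99}\small
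\bibitem{AB} S. Andres, M. T. Barlow, Energy inequalities for cutoff functions and some applications, J. Reine Angew. Math. 699 (2015).
\bibitem{AHU} K. J. Arrow, L. Hurwicz, H. Uzawa, Studies in Linear and Non-Linear Programming, Stanford University Press, 1958.
\bibitem{BCK} M. T. Barlow, T. Coulhon, T. Kumagai, Characterization of sub-Gaussian heat kernel estimates on strongly recurrent graphs, Comm. Pure Appl. Math. 58 (2005).
\bibitem{Bernis} F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, Comm. Partial Differential Equations 9 (1984).
\bibitem{Borell} C. Borell, The Brunn--Minkowski inequality in Gauss space, Invent. Math. 30 (1975).
\bibitem{Brezis} H. Brezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
\bibitem{CMC} A. Cherukuri, E. Mallada, J. Cort\'es, Asymptotic convergence of constrained primal-dual dynamics, Systems Control Lett. 87 (2016).
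\bibitem{DHP} P. Dario, M. Harel, R. Peled, Random-field random surfaces, arXiv:2101.02199.
\bibitem{DV} M. D. Donsker, S. R. S. Varadhan, Asymptotics for the Wiener sausage, Comm. Pure Appl. Math. 28 (1975).
\bibitem{FP} D. Feijer, F. Paganini, Stability of primal-dual gradient dynamics and applications to network optimization, Automatica 46 (2010).
\bibitem{HL} T. Holding, I. Lestas, Stability and instability in saddle point dynamics, Part II: The subgradient method, arXiv:1707.07351.
\bibitem{Kose} T. Kose, Solutions of saddle value problems by differential equations, Econometrica 24 (1956).
\bibitem{LZC} N. Li, C. Zhao, L. Chen, Connecting automatic generation control and economic dispatch from an optimization view, IEEE Trans. Control Netw. Syst. 3 (2016).
\bibitem{Lif} I. M. Lifshitz, The energy spectrum of disordered systems, Adv. Phys. 13 (1964).
\bibitem{LSZ} H. J. Liu, W. Shi, H. Zhu, Hybrid voltage control in distribution networks under limited communication rates, arXiv:1707.07094.
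\bibitem{OPJ} I. K. Ozaslan, P. Patrinos, M. R. Jovanovi\'c, Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems, arXiv:2408.15969.
\bibitem{PS} G. Parisi, N. Sourlas, Random magnetic fields, supersymmetry, and negative dimensions, Phys. Rev. Lett. 43 (1979).
\bibitem{QL} G. Qu, N. Li, On the exponential stability of primal-dual gradient dynamics, arXiv:1803.01825.
\bibitem{QLvolt} G. Qu, N. Li, Optimal distributed feedback voltage control under limited reactive power, arXiv:1810.11121.
\bibitem{RT} P. Rebeschini, S. Tatikonda, Locality in network optimization, arXiv:1509.06246.
\bibitem{SAZ} S. Shin, M. Anitescu, V. M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, arXiv:2101.03067.
\bibitem{ST} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004).
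\bibitem{TQL} Y. Tang, G. Qu, N. Li, Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization, arXiv:1903.09580.
\bibitem{Wang} Z. Wang, W. Wei, C. Zhao, Z. Zheng, Y. Zhang, F. Liu, Exponential stability of partial primal-dual gradient dynamics with nonsmooth objective functions, arXiv:2003.07714.
\bibitem{Weg} F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B 44 (1981).
\bibitem{YLM} P. You, Y. Liu, E. Mallada, A function-centric analysis of saddle flow dynamics: Stability and algorithm design, arXiv:2409.05290.
\bibitem{ZTLL} C. Zhao, U. Topcu, N. Li, S. Low, Design and stability of load-side primary frequency control in power systems, IEEE Trans. Automat. Control 59 (2014).
\end{thebibliography}

\end{document}
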